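# Sharp Small-Stepsize Bias of Adaptive One-Bit Quantization in Symmetric Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the mean of the thresholds produced by one-bit adaptive quantization (AQ) with stepsize Δ, when the sensor noise is i.i.d. with a symmetric density. Wang, Li and Fang showed that this mean converges to the position parameter if the parameter is an integer multiple of Δ. We treat every value of the parameter. The limiting error consists of a constant bias and a period-two oscillation, which we analyze as Δ → 0 for densities that are continuous and positive at the origin. If the distribution function has Hölder smoothness s > 1 near the origin, the error is O(Δ^s). This exponent is optimal, and for integer s we find the optimal constant at each position between grid points. For densities with a convergent one-sided power series at the origin, the error is exponentially small if and only if the density is analytic there. For unit Gaussian noise we find both leading terms: the oscillation has exponential order e^(−κ₁/Δ) and the bias e^(−κ₂/Δ), with κ₁ ≈ 3.65 and κ₂ ≈ 12.06. Only the bias survives averaging. With N sensors, a suitable deterministic burn-in and a nonzero parameter, the critical stepsize for the threshold average is 2κ₂/log N.**

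***Index Terms*—Wireless sensor network, adaptive quantization, non-parametric estimation, asymptotic bias.**

## I. Introduction

Sensors in a wireless network often can report only one bit each, and the law of their noise is rarely known. Early estimators for this setting appear in [2], [3], and order-optimal sequential mean estimators in [7]. A particularly simple scheme is adaptive quantization (AQ) [4], [5], which moves a common threshold up or down by Δ after every bit.

Wang, Li and Fang [1] estimate the position parameter θ by averaging the AQ thresholds. Their main result [1, Prop. 1] is that, for symmetric noise, the mean threshold tends to θ when θ/Δ is an integer. This condition cannot be enforced, because θ is unknown. For other values of θ they give numerical evidence that the error is small.

The same recursion is the up-and-down design of Dixon and Mood [8], whose stationary law is classical [9], [10]. For logistic noise this law is built from discrete normal laws [10], to which the theory of rounding errors [17] applies, and some asymptotic means are computed in [11]. Oron [12] analyzes the stationary bias with the target placed on the grid.

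AQ is also stochastic gradient descent for the median. Its stationary law is asymptotically normal on the scale √Δ [13]. Biases of order Δ or √Δ are identified for related recursions in [14]–[16]. With decreasing stepsizes, Kipnis and Duchi [6] attain the variance of the sample median, and they prove it optimal for a class of noise laws that includes the Gaussian. To our knowledge, no earlier work gives the true order of the off-grid error for general symmetric noise, or even for Gaussian noise.

In this paper we remove the grid condition of [1] and obtain the following as Δ → 0, for densities positive at the origin.

- For every order of smoothness s > 1, we give the optimal rate, and for integer s the optimal constant.
- For densities that are analytic on each side up to the origin, we determine exactly when the error is exponentially small.
- For Gaussian noise, we give the exact leading terms and the critical stepsize for the threshold average.

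Section II fixes the model. Section III states the results, Section IV illustrates them, and Section V lists what remains open. The proofs are in the Appendix.

## II. Problem Formulation

Sensor n observes

$$x_n=\theta+w_n,\qquad n=1,\dots,N. \tag{1}$$

The $w_n$ are i.i.d. with an even density $f$ and distribution function $F$. No moments are assumed. AQ starts from $\tau_1=0$ and sets

$$b_n=\operatorname{sgn}(x_n-\tau_n),\qquad \tau_{n+1}=\tau_n+\Delta b_n. \tag{2}$$

After a burn-in of deterministic length M, the fusion center forms

$$\hat\theta=\frac1{N-M}\sum_{n=M+1}^N\tau_n. \tag{3}$$

We write

$$u=\theta/\Delta,\qquad f_0=f(0),\qquad h=2F-1,\qquad L=\log\frac{F}{1-F}.$$

The noise is called *s-smooth*, for $s>1$, if near the origin $F$ has a derivative of order $k=\lceil s\rceil-1$ that is Hölder continuous with exponent $s-k$. For integers $s\ge2$, the periodic Bernoulli function is

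$$P_s(t)=-\sum_{k\ne0}\frac{e^{2\pi ikt}}{(2\pi ik)^s}.$$

Positive constants $c,C$ may depend on the noise and may change from line to line. Order symbols refer to Δ → 0 and are uniform in $u$, except where θ is explicitly fixed.

## III. Bias of Adaptive Quantization

### A. AQ in the Steady State

The error $e_n=\tau_n-\theta$ moves on the lattice $\mathcal X=\Delta\mathbb Z-\theta$. Let $y_k=(k+\frac12)\Delta-\theta$ be the midpoints of this lattice.

*Proposition 1:* There is a unique probability distribution ρ on the midpoints such that

$$F(x)\,\rho(x+\Delta/2)=(1-F(x))\,\rho(x-\Delta/2),\qquad x\in\mathcal X. \tag{4}$$

For every θ and Δ,

$$E\{\tau_n\}-\theta-\beta-(-1)^n\alpha\to0\quad\text{as }n\to\infty, \tag{5}$$

where

$$\beta=\sum_k y_k\,\rho(y_k),\qquad \alpha=\frac\Delta2\sum_k(-1)^k\rho(y_k).$$

Moreover, α = 0 if $u$ is an integer, and β = 0 if $2u$ is an integer.

*Proof:* See Appendix A. ■

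This is a reformulation of the classical stationary law [9], [10], and it contains [1, Prop. 1]. We call β the *bias* and α the *oscillation*. Our contribution is to determine their size.

### B. Threshold Analysis

*Proposition 2:* Let the noise be s-smooth with $s>1$ and $f_0>0$.

(a) We have $\beta=O(\Delta^s)$ and $\alpha=O(\Delta^{s+1/2})$. For every $s>1$, there is such a noise for which β is not $o(\Delta^s)$.

(b) Let $s$ be an integer, and let $|F^{(s)}|\le A$ almost everywhere near the origin. Then

$$|\beta|\le\Big(\frac{A}{f_0}C_s(u)+o(1)\Big)\Delta^s,\qquad C_s(u)=\frac12\int_0^1|P_s(t+u)-P_s(t-u)|\,dt. \tag{6}$$

For each such $s$ and all $A,f_0>0$, a single noise law in this class satisfies $\limsup_{\Delta\to0}\Delta^{-s}|\beta|=AC_s(u)/f_0$ for every fixed $u$.

*Proof:* See Appendix B. ■

For example, $C_2(u)=u(1-2u)/4$ on $[0,\frac12]$. The passage from a Bernoulli kernel to a best constant is the one used in the Bohr–Favard inequality [18].

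*Proposition 3:* Suppose that $f_0>0$ and that $f$ equals a convergent power series on some interval $[0,r]$.

(a) If all odd coefficients vanish, so that $f$ is analytic at the origin, then $|\alpha|+|\beta|=O(e^{-c/\Delta})$.

(b) Otherwise, let $m$ be the least odd integer with $f^{(m)}(0+)\ne0$. Then $\alpha=O(\Delta^{m+2})$ and

$$\beta=\Big(-\sqrt{\frac{8}{\pi f_0}}\;f^{(m)}(0+)\,P_{m+2}(u)+o(1)\Big)\Delta^{m+3/2}. \tag{7}$$

*Proof:* See Appendix C for (a) and Appendix B for (b). ■

Part (a) covers Gaussian, logistic, Student, Cauchy and uniform noise. For the Laplace density $e^{-|x|}/2$, the leading term in (7) is $2\pi^{-1/2}P_3(u)\Delta^{5/2}$.

Now let the noise be standard Gaussian, so that $h(z)=\operatorname{erf}(z/\sqrt2)$. We show in Appendix D that $h$ has exactly one zero $z_0=x_0+iy_0$ with $x_0>0$ and $0<x_0y_0<2\pi$. Continue $L$ analytically along the segment from 0 to $z_0$, and define

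$$\kappa_1=2\int_0^\infty\operatorname{arccot}\big(\operatorname{erfi}(t/\sqrt2)\big)\,dt,\qquad S=\int_0^{z_0}(L(z)-2\pi i)\,dz,\qquad \kappa_2=\operatorname{Re}S. \tag{8}$$

*Proposition 4:* For standard Gaussian noise, $\kappa_2>0$, $\operatorname{Im}S<0$, and

$$\alpha=(8\pi)^{1/4}\sqrt{\frac{\Delta}{\log(1/\Delta)}}\;e^{-\kappa_1/\Delta}\,\big(\sin\pi u+o(1)\big), \tag{9}$$

$$\beta=-4\sin(2\pi u)\operatorname{Im}\big\{z_0\,e^{z_0^2/4-S/\Delta}\big\}+O\big(\Delta e^{-\kappa_2/\Delta}\big). \tag{10}$$

*Proof:* See Appendix D. ■

For variance $\sigma_w^2$, replace Δ by $\Delta/\sigma_w$ and multiply the right sides by $\sigma_w$.

*Remark:* By (9), $E\{\tau_n\}$ has no limit if $u$ is a fixed non-integer and Δ is small. Also, the rate of decay is governed by $\Delta/\sigma_w$. The ratio θ/Δ, emphasized in [1], enters only periodically.

### C. AQ-Based Non-Parametric Estimator

The oscillation cancels in the average (3), while the bias remains.

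*Proposition 5:* Let $f$ be continuous and positive at the origin.

(a) For all sufficiently small Δ, all θ and all $n$,

$$|E\{\tau_n\}-\theta-\beta-(-1)^n\alpha|\le Ce^{|\theta|-cn\Delta}. \tag{11}$$

(b) Fix θ. Let $N\to\infty$ with $\Delta\to0$, $M/N\to0$ and $M\Delta/\log(1/\Delta)\to\infty$. Then

$$E\{(\hat\theta-\theta)^2\}=(1+o(1))\Big(\frac1{4f_0^2N}+\beta^2\Big). \tag{12}$$

(c) For standard Gaussian noise and fixed θ, take $\Delta=\lambda/\log N$ and $M=\lceil\log^2N\rceil$. If $0<\lambda<2\kappa_2$, then $NE\{(\hat\theta-\theta)^2\}\to\pi/2$. If $\lambda>2\kappa_2$ and $\theta\ne0$, this sequence is unbounded.

*Proof:* See Appendix E. ■

The variance $1/(4f_0^2)$ is the one attained in [6]. The new point is how large a constant stepsize may be. A bound $\beta=O(\Delta)$ guarantees this variance only for $\Delta=o(N^{-1/2})$. Under the conditions of (b), Proposition 2 allows $\Delta=o(N^{-1/(2s)})$, and Proposition 3(a) allows Δ to be a small multiple of $1/\log N$.

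## IV. Numerical Results

The values in this section are illustrative, and no proof uses them. We have $z_0\approx2.0515+2.6601i$. Quadrature in (8) gives $\kappa_1\approx3.65$ and $S\approx12.06-5.44i$. The leading term of (10) is therefore about

$$6.56\,\sin(2\pi u)\,\sin(5.44/\Delta+0.50)\,e^{-12.06/\Delta}.$$

The table compares it with direct evaluation of (4) at $u=1/4$.

| Δ | α from (4) | β from (4) | Leading term of (10) |
|---|---|---|---|
| 1.5 | 1.4×10⁻¹ | −1.8×10⁻³ | −1.8×10⁻³ |
| 1.2 | 6.5×10⁻² | −2.8×10⁻⁴ | −2.7×10⁻⁴ |
| 1.0 | 3.1×10⁻² | −1.5×10⁻⁵ | −1.3×10⁻⁵ |

The computation in [1, Fig. 2] finds an error below $10^{-13}$ for $\Delta\le0.12$. At Δ = 0.12, the amplitude in (9) is about $3\times10^{-14}$, while that in (10) is about $10^{-43}$. The level reported there thus agrees with the oscillation, which averaging removes.

## V. Conclusion

We have extended the unbiasedness theorem of [1] to sharp small-stepsize estimates for every position of the parameter. Two questions remain open here. We have not shown that an exponentially small error forces analyticity outside the class of Proposition 3. We have also not analyzed the data-dependent burn-in proposed in [1].

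## Appendix

### A. Proof of Proposition 1

Apply (4) outward from a midpoint nearest to zero. Each step multiplies the weight by $\min(F,1-F)/\max(F,1-F)$, which tends to zero at infinity. Hence ρ exists, is unique, and has geometrically bounded tails.

The law $\mu(x)=\frac12[\rho(x-\Delta/2)+\rho(x+\Delta/2)]$ satisfies detailed balance:

$$\mu(x)(1-F(x))=\tfrac12\rho(x+\Delta/2)=\mu(x+\Delta)F(x+\Delta).$$

Its support is an irreducible class of period two. Outside this class the chain moves deterministically toward it. So, along even and along odd $n$, the law of $e_n$ converges to μ conditioned on the corresponding parity class.

Drive two copies of the chain, started in the same parity class, with the same noise. Their distance never increases. Starting one copy from the conditioned law μ shows that $(e_n)$ is uniformly integrable, so the means converge too.

The neighbor of $y_k$ in the class visited at time $n$ is $y_k+(-1)^{n+k}\Delta/2$. The conditional mean of that class is therefore $\beta+(-1)^n\alpha$, which proves (5).

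Reflection in (4) shows that α and β are odd in $u$. Translation gives $\beta(u+1)=\beta(u)$ and $\alpha(u+1)=-\alpha(u)$. The stated zeros follow. ■

### B. Proofs of Propositions 2 and 3(b)

Put $\ell=L'(0)=4f_0$ and $U(x)=\int_0^xL$. Equation (4) reads

$$\rho(x+\Delta/2)=e^{-L(x)}\rho(x-\Delta/2). \tag{13}$$

We treat two cases together. In *Case I* the noise is s-smooth. In *Case II* it satisfies Proposition 3(b), and we set $s=m+2$. The noise is then $(s-1)$-smooth, and $F$ is infinitely differentiable on each side up to the origin.

Choose $r$ so that these properties, and $\ell/2\le L'\le2\ell$, hold on $[-2r,2r]$. Let $0\le\eta\le1$ be a smooth even cutoff, supported in $[-r,r]$ and equal to 1 on $[-r/2,r/2]$. By (13) and the monotonicity of $L$, replacing ρ by the normalized weights ηρ changes α and β by $O(e^{-c/\Delta})$. Sums and integrals in this subsection are restricted to $[-r,r]$, and boundary terms are exponentially small.

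*Step 1: A smooth even approximation.* Choose an even $\chi\in C_c^\infty(-\frac12,\frac12)$ such that $\psi=\chi*1_{[-1/2,1/2]}$ has integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. This only prescribes finitely many even moments of χ. Write $\chi_\Delta=\Delta^{-1}\chi(\cdot/\Delta)$, and likewise $\psi_\Delta$. Set

$$V=\Delta^{-1}\big[U*\chi_\Delta-(U*\chi_\Delta)(0)\big],\qquad g=L-L*\psi_\Delta.$$

Then $V$ is even and $V(x+\Delta/2)-V(x-\Delta/2)=L(x)-g(x)$. Hence $\rho\propto e^{-V-G}$, where $G$ vanishes at a midpoint nearest to zero and

$$G(x+\Delta/2)-G(x-\Delta/2)=g(x),\qquad x\in\mathcal X.$$

Write $t=y/\sqrt\Delta$. Since $\Delta V''\to L'$ uniformly, we have $V(y)\ge ct^2$, and $V(y)\to\ell t^2/2$ locally uniformly in $t$. In Case I,

$$|g(y)|\le C\Delta^s,\qquad |\Delta^jV^{(j)}(y)|\le C_j(1+|t|)(\Delta^{j/2}+\Delta^s)\quad(j\ge1). \tag{14}$$

The first bound follows from Taylor's formula and the moments of ψ. For the second, use

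$$\Delta^jV^{(j)}(y)=\int L(y-\Delta v)\,\chi^{(j-1)}(v)\,dv.$$

This is $O(|y|)$ for $j=1$, because $V'(0)=0$. It is $O(\Delta^{j-1})$ for $2\le j\le\lceil s\rceil$. For larger $j$ it is $O(\Delta^s)$, because $\chi^{(j-1)}$ annihilates the Taylor polynomial of $L$.

In Case II, (14) holds for $|y|>\Delta$, and it holds with $s-1$ in place of $s$ for $|y|\le\Delta$. Consequently

$$|G(y)|\le C\epsilon(1+|t|),\qquad \epsilon=\begin{cases}\Delta^{s-1/2}&\text{in Case I},\\ \Delta^{s-1}&\text{in Case II}.\end{cases} \tag{15}$$

*Step 2: The smooth part is negligible.* Let ν be the law on the midpoints proportional to $\eta e^{-V}$. Its normalizing sum satisfies $\Delta\sum\eta e^{-V}\sim\sqrt{2\pi\Delta/\ell}$.

The function $\Delta^j(e^{-V})^{(j)}$ is $e^{-V}$ times a linear combination of products $\prod_i\Delta^{j_i}V^{(j_i)}$ with $\sum j_i=j$. So for $j\ge2s$, (14) bounds it by $C\Delta^se^{-ct^2}$. In Case II the bound is $C\Delta^{s-1}$ on $|y|\le\Delta$. For a fixed integer $J\ge2s+1$ we obtain, in both cases,

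$$\Delta^J\|(y\eta e^{-V})^{(J)}\|_1=O(\Delta^{s+1}),\qquad \Delta^J\|(\eta e^{-V})^{(J)}\|_1=O(\Delta^s).$$

Apply Poisson summation and integrate each Fourier coefficient by parts $J$ times. The zero frequency vanishes for the odd function $y\eta e^{-V}$. The alternating sum involves only odd multiples of π/Δ. Thus

$$\sum_k y_k\nu(y_k)=O(\Delta^{s+1/2}),\qquad \sum_k(-1)^k\nu(y_k)=O(\Delta^{s-1/2}). \tag{16}$$

*Step 3: Linearization.* By (15) and the Gaussian tails in $t$, the factor $e^{-G}$ changes ν by $O(\epsilon)$ in total variation. With (16), this gives $\alpha=O(\epsilon\Delta)$, which is the claimed bound in each case. Expanding $e^{-G}$ to first order also gives

$$\beta=-\sum_k y_kG(y_k)\nu(y_k)+O(\epsilon^2\sqrt\Delta+\Delta^{s+1/2}).$$

Let φ be the normal density with mean zero and variance Δ/ℓ. By dominated convergence in $t$, we may replace $\nu(y_k)$ by $\Delta\varphi(y_k)$, with error $o(\epsilon\sqrt\Delta)$. With the same error, we may replace $y\varphi(y)=-(\Delta/\ell)\varphi'(y)$ by $[\varphi(y-\Delta/2)-\varphi(y+\Delta/2)]/\ell$. Summation by parts yields

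$$\beta=-\frac\Delta\ell\sum_{x\in\mathcal X}\varphi(x)g(x)+o(\epsilon\sqrt\Delta). \tag{17}$$

In Case I this proves $\beta=O(\Delta^s)$.

*Step 4: Integer s.* The moment conditions give a continuous function $Q$, supported in $[-1,1]$, with $Q^{(s)}=\delta_0-\psi$ and $\int Q=0$. Hence

$$g(x)=\Delta^{s-1}\int Q\big((x-z)/\Delta\big)\,L^{(s)}(dz).$$

Since $\sum_k\psi(v+k)=1$, the periodization of $Q$ has the same mean and the same $s$th derivative as $-P_s$. It therefore equals $-P_s$.

For $|x-z|\le\Delta$ we have $|\varphi(x)-\varphi(z)|\le Ce^{-cz^2/\Delta}$. Replacing $\varphi(x)$ by $\varphi(z)$ in (17) thus costs $O(\Delta^{s+1/2})$ in Case I and $O(\Delta^s)$ in Case II. Using $P_s(-v)=(-1)^sP_s(v)$, we get

$$\beta=\frac{(-\Delta)^s}{\ell}\int\varphi(z)P_s(u+z/\Delta)\,L^{(s)}(dz)+o(\epsilon\sqrt\Delta). \tag{18}$$

In Case II, $L^{(s)}$ is a bounded function plus the atom $8f^{(m)}(0+)\delta_0$. The bounded part contributes $O(\Delta^s)$. Since $s$ is odd and $\varphi(0)=\sqrt{\ell/(2\pi\Delta)}$, the atom gives (7).

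In Case I, the chain rule gives $L^{(s)}(z)=4F^{(s)}(z)+a+o(1)$ as $z\to0$, for a constant $a$. Under φ, the density of $z/\Delta$ modulo one tends uniformly to 1. As $P_s$ has mean zero, the constant contributes $o(\Delta^s)$.

Put $P_{s,u}(v)=\frac12[P_s(v+u)-P_s(v-u)]$. Both $P_{s,u}$ and $F^{(s)}$ have parity $(-1)^{s+1}$. Symmetrizing (18) in $z$ gives

$$\beta=\frac{(-\Delta)^s}{f_0}\int\varphi(z)P_{s,u}(z/\Delta)F^{(s)}(z)\,dz+o(\Delta^s). \tag{19}$$

The same equidistribution now proves (6).

*Step 5: Sharpness.* Let $r_j=2^{-j^2}$. For integer $s$, take a sequence $(u_j)$ dense in $[0,1]$ and put $\Delta_j=r_jr_{j+1}$. Prescribe

$$F^{(s)}(z)=A\operatorname{sgn}P_{s,u_j}(z/\Delta_j)\quad\text{for }r_{j+1}<|z|\le r_j,$$

with $\operatorname{sgn}0=0$. Integrate $s$ times from zero and add $\frac12+f_0z$. The result is increasing near zero, and from there it extends to a distribution function with an even density.

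We have $r_{j+1}\ll\sqrt{\Delta_j}\ll r_j$, so for $\Delta=\Delta_j$ the density φ gives the $j$th annulus mass tending to one. Given $u$, choose a subsequence with $u_j\to u$ modulo one. Along it, (19) gives $\Delta_j^{-s}|\beta|\to AC_s(u)/f_0$. Since $C_s(1/4)>0$, this also proves sharpness in (a) for integer $s$.

For non-integer $s$, take

$$L(x)=x+\sum_{j\ge j_0}r_j^s\sin(2\pi x/r_j),$$

with $j_0$ so large that $L'\ge\frac12$. This noise is s-smooth, because $\sum_jr_j^a\min(1,d/r_j)\le C_ad^a$ for $0<a<1$.

The Fourier transform of ψ satisfies $\hat\psi(2\pi)=0$ and $|1-\hat\psi(\xi)|\le C\min(1,|\xi|^{\lceil s\rceil+1})$. So for $\Delta=r_j$, the $j$th term passes unchanged into $g$, and all others together contribute $o(\Delta^s)$. On $\mathcal X$ this gives $g=-\Delta^s\sin2\pi u+o(\Delta^s)$. By (17), $\beta=\ell^{-1}\Delta^s\sin2\pi u+o(\Delta^s)$ along this sequence. ■

### C. Contour Formulas and Proof of Proposition 3(a)

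Consider a region

$$K=\{x+iy:\ |y|\le H,\ |x|\le X(|y|)\},$$

where $X$ is continuous, piecewise smooth, satisfies $0<X\le R$, and equals $R$ near zero. Suppose $L$ is holomorphic and bounded on the $3\delta$-neighborhood of $K$ in the maximum norm.

Both $K$ and δ will be fixed, except in one application. There $H\asymp1/\delta\asymp\sqrt{\log(1/\Delta)}$, while $R$, the part of $K$ near the real axis, and the bound on $L$ stay fixed.

*Exact interpolation.* We solve (13) with Nörlund's kernel [19], in the manner of the complex WKB method for difference equations [20]. For $|\operatorname{Re}z|<\delta$ and $|\operatorname{Im}z|<H+\delta$, redefine

$$V(z)=\frac{\pi}{2i\Delta^2}\int\frac{U(\zeta)\,d\zeta}{\cos^2(\pi(\zeta-z)/\Delta)}.$$

The path runs from $-i(H+2\delta)$ to $i(H+2\delta)$. It goes first horizontally, then vertically through $z$, then horizontally again. Small changes of $z$ do not require moving the path, so $V$ is holomorphic. By symmetry it is even and real on the real axis.

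The paths for $z\pm\Delta/2$ differ by a rectangle enclosing one double pole, at $\zeta=z$. Its residue gives

$$V(z+\Delta/2)-V(z-\Delta/2)=L(z). \tag{20}$$

The horizontal pieces of the path contribute $O(\Delta^{-2}He^{-c\delta/\Delta})$. The vertical piece integrates $U(z+iv)/\Delta$ against the even probability density $\frac{\pi}{2\Delta}\operatorname{sech}^2(\pi v/\Delta)$, up to a truncation error of the same size. Cauchy's estimates give $L'=O(1/\delta)$ and $L''=O(1/\delta^2)$ on the $2\delta$-neighborhood of $K$. Hence

$$V=U/\Delta+O(\Delta/\delta^2). \tag{21}$$

Now use (20) to continue $V$ horizontally to the δ-neighborhood of $K$. Each of the $O(1/\Delta)$ steps adds a midpoint-rule error $O(\Delta^2/\delta^2)$, so (21) persists.

By (13) and (20), $\rho(y_k)=\Delta e^{-V(y_k)}/\Sigma$ for $|y_k|<R+\delta$, with some constant Σ. Beyond this range the weights decay geometrically, with a ratio bounded away from one. A Riemann sum gives $\Sigma\sim\sqrt{2\pi\Delta/\ell}$.

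*Summation by residues.* We use the Abel–Plana argument [21]. Let $\mathcal C$ be the upper half of $\partial K$, oriented from left to right. Shift its two vertical ends by at most Δ, so that they meet the real axis at points $a_\pm\in\mathcal X$.

Put $\omega=e^{\pi i(z/\Delta+u)}$. On the vertical ends $\omega^2>0$, and elsewhere on $\mathcal C$ it is exponentially small. So $1/(1+\omega^2)$ is bounded on $\mathcal C$.

Let $v$ be holomorphic and real on the real axis. The residue theorem, applied to $\mathcal C$ and its reflection, gives the following identities, with sums over $a_-<y_k<a_+$:

$$\begin{aligned}\Delta\sum(-1)^kv(y_k)&=2\operatorname{Im}\int_{\mathcal C}\frac{v\,\omega}{1+\omega^2}\,dz,\\ \Delta\sum v(y_k)&=\int_{a_-}^{a_+}v\,dx-2\operatorname{Re}\int_{\mathcal C}\frac{v\,\omega^2}{1+\omega^2}\,dz.\end{aligned} \tag{22}$$

Take $v=e^{-V}$ in the first identity and the odd function $v=ze^{-V}$ in the second. The omitted tails and the real integral are $O(e^{-U(R)/\Delta})$. Therefore

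$$\begin{aligned}\alpha&=\frac\Delta\Sigma\Big[\operatorname{Im}\int_{\mathcal C}\frac{e^{-V}\omega}{1+\omega^2}\,dz+O(e^{-U(R)/\Delta})\Big],\\ \beta&=-\frac2\Sigma\Big[\operatorname{Re}\int_{\mathcal C}\frac{ze^{-V}\omega^2}{1+\omega^2}\,dz+O(e^{-U(R)/\Delta})\Big].\end{aligned} \tag{23}$$

For $j=1,2$, put $q_j(z)=U(z)-j\pi iz$. By (21),

$$e^{-V}\omega^j=e^{j\pi iu-q_j/\Delta}\big(1+O(\Delta/\delta^2)\big).$$

Along vertical segments in the domain of $L$,

$$\operatorname{Re}q_j(x+iy)=U(x)+\int_0^y\big(j\pi-\operatorname{Im}L(x+it)\big)\,dt. \tag{24}$$

If $f$ is analytic at zero, take for $K$ a small rectangle on which $|L|\le1$. By (24), both $\operatorname{Re}q_j$ have positive minima on $\mathcal C$. Then (23) proves Proposition 3(a). ■

### D. Proof of Proposition 4

*Step 1: Where h is real.* For $x>0$,

$$h(x+iy)=h(x)+i\sqrt{2/\pi}\;e^{-x^2/2}\int_0^ye^{t^2/2-ixt}\,dt. \tag{25}$$

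As a function of $y$, $\operatorname{Im}h$ increases for $0<xy<\pi/2$, decreases for $\pi/2<xy<3\pi/2$, and increases for $3\pi/2<xy<2\pi$. It is negative at $xy=\pi$, because $e^{t^2/2}$ is increasing. It is positive at $xy=2\pi$, by convexity of $e^{t^2/2}$ and the identity

$$\int_0^{2\pi}v(t)\cos t\,dt=\int_0^{2\pi}v''(t)(1-\cos t)\,dt.$$

So within $x>0$, $0<xy\le2\pi$, the function $h$ is real exactly on two smooth graphs $\Gamma_j:\ y=\gamma_j(x)$, where

$$\pi/2<x\gamma_1(x)<\pi,\qquad 3\pi/2<x\gamma_2(x)<2\pi.$$

Since $h'=|h'|e^{-ixy}$, implicit differentiation gives

$$\gamma_j'=\tan(x\gamma_j)<0,\qquad \frac{d}{dx}h(x+i\gamma_j(x))=\frac{|h'|}{\cos(x\gamma_j)}.$$

On both graphs $h\to1$ as $x\to\infty$. Thus $h>1$ on $\Gamma_1$. On $\Gamma_2$, $h$ increases from $-\infty$ to 1, because $|h'|\ge ce^{c/x^2}$ is not integrable at zero. Hence $\Gamma_2$ contains exactly one zero $z_0$ of $h$. It also contains exactly one point $z_1=x_1+iy_1$ with $h(z_1)=-1$, and $x_1<x_0$.

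It follows that $L=\log\frac{1+h}{1-h}$ is holomorphic on the star-shaped domain $\Omega=\{|y|<\gamma_2(|x|)\}$, where $\gamma_2(0)=\infty$. Following the sign of $\operatorname{Im}h$ upward from the positive real axis gives three facts.

- Between the real axis and $\Gamma_1$, we have $0<\operatorname{Im}L<\pi$.
- Between $\Gamma_1$ and $\Gamma_2$, we have $\pi<\operatorname{Im}L<2\pi$.
- On $\Gamma_2$, $\operatorname{Im}L$ equals $2\pi$ for $x>x_1$ and π for $x<x_1$, while $\operatorname{Re}L$ has the sign of $x-x_0$.

In particular $L(z_0)=2\pi i$ and $S=q_2(z_0)$. By (24), $\kappa_2>0$. Since $q_2$ is real on the imaginary axis,

$$\operatorname{Im}S=\int_0^{x_0}\big(\operatorname{Im}L(x+iy_0)-2\pi\big)\,dx<0.$$

Finally, as $y\to\infty$ with $|xy|\le2\pi$, the standard expansion of the error function [21] gives $h(z)=-\sqrt{2/\pi}\,z^{-1}e^{-z^2/2}(1+O(y^{-2}))$. Hence, in this region,

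$$L-i\pi=-\sqrt{2\pi}\,ze^{z^2/2}(1+O(y^{-2})),\qquad q_1=\kappa_1-\sqrt{2\pi}\,e^{z^2/2}(1+O(y^{-2})). \tag{26}$$

The second formula follows by integrating the first down the imaginary axis and then horizontally, since $q_1(iy)\to\kappa_1$ by (8).

*Step 2: The bias.* Along $\Gamma_2$,

$$\frac{d}{dx}\operatorname{Re}q_2=\operatorname{Re}L+(2\pi-\operatorname{Im}L)\gamma_2'.$$

This has the sign of $x-x_0$ for $x\ne x_1$. The singularity of $L$ at $z_1$ is logarithmic, so $q_2$ is continuous there within $\overline\Omega$. Thus $\operatorname{Re}q_2$ increases strictly as one moves away from $z_0$ along $\Gamma_2$.

Take $K=\overline\Omega\cap\{|x|\le R,\ |y|\le H\}$, with $R$ and $H$ large and fixed. On its vertical sides, (24) gives $\operatorname{Re}q_2\ge U(R)>\kappa_2$. Its top side has length $O(1/H)$, and $L$ is bounded there by (26). So $\operatorname{Re}q_2$ differs there by $O(1/H)$ from its value at the corners, and it exceeds $\kappa_2$ for large $H$.

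Reduce $X$ slightly near $y_1$, so that $K$ avoids $z_1$ and its reflections. By continuity, $\operatorname{Re}q_2>\kappa_2$ on the indentation. Appendix C now applies. On $\mathcal C$, the minimum of $\operatorname{Re}q_2$ is attained only at $z_0$ and $-\bar z_0$.

Put $\vartheta=x_0y_0-2\pi\in(-\pi/2,0)$. Along $\Gamma_2$, at the point $z_0$,

$$\frac{dz}{dx}=\frac{e^{i\vartheta}}{\cos\vartheta},\qquad \frac{dq_2}{dx}=0,\qquad \frac{d^2q_2}{dx^2}=\frac{\ell\,|e^{-z_0^2/2}|\,e^{i\vartheta}}{\cos^2\vartheta}.$$

The last quantity has positive real part. Laplace's method evaluates the integral of $ze^{-q_2/\Delta}$ over the right half of $\mathcal C$ as

$$I=\sqrt{2\pi\Delta/\ell}\;z_0\,|e^{z_0^2/4}|\,e^{i\vartheta/2}\,e^{-S/\Delta}(1+O(\Delta)).$$

Here $|e^{z_0^2/4}|e^{i\vartheta/2}=-e^{z_0^2/4}$. The left half contributes $-\bar I$, because $q_2(-\bar z)=\overline{q_2(z)}$.

The integral of the modulus is $O(\sqrt\Delta\,e^{-\kappa_2/\Delta})$, so the error in (21) costs $O(\Delta^{3/2}e^{-\kappa_2/\Delta})$. The second identity in (22), with $v=e^{-V}$, and Laplace's method give $\Sigma=\sqrt{2\pi\Delta/\ell}\,(1+O(\Delta))$. Now (23) yields

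$$\beta=4\Sigma^{-1}\sin(2\pi u)\operatorname{Im}I+O(\Delta e^{-\kappa_2/\Delta}),$$

which is (10).

*Step 3: The oscillation.* The hyperbola $xy=\pi$, $x>0$, lies between $\Gamma_1$ and $\Gamma_2$. On it $\operatorname{Re}h>0$ by (25), so $\operatorname{Re}L>0$. Therefore, along the hyperbola,

$$\frac{d}{dx}\operatorname{Re}q_1=\operatorname{Re}L+(\operatorname{Im}L-\pi)\frac{\pi}{x^2}>0.$$

By (26), $\operatorname{Re}q_1\to\kappa_1$ as $x\to0$.

Define $H$ by $\sqrt{2\pi}\,e^{-H^2/2}=\Delta$, and take

$$K=\{|xy|\le\pi,\ |x|\le R,\ |y|\le H\},$$

with $R$ fixed so that $U(R)-\pi^2/R>\kappa_1$. For $\delta=c/H$ with $c$ small, the $3\delta$-neighborhood of $K$ lies in $\{|xy|\le5\pi/4,\ |x|\le R+1\}\subset\Omega$. By (26), $L$ is bounded on this set. So Appendix C applies, and the error in (21) is $o(1)$.

Fix a large $y_*$. By the monotonicity just proved and by (24), the part of $\mathcal C$ with $y\le y_*$ contributes $O(e^{-(\kappa_1+c)/\Delta})$ to the first integral in (23).

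On the rest of $\mathcal C$, substitute $w=e^{(z^2+H^2)/2}$, so that $\arg w=xy$ and $dz=dw/(zw)$. By (26), this part of the integral equals

$$\frac{e^{\pi iu-\kappa_1/\Delta}}{H}\int(1+o(1))\,e^{w(1+O(y^{-2}))}\,\frac Hz\,\frac{dw}{w}.$$

The path tends to the Hankel contour, which comes in along the negative axis, circles $|w|=1$ counterclockwise, and goes back. For bounded $w$ on the path, $y\to\infty$ and $H/z\to-i$.

On the two rays, the exponential is at most $e^{-|w|/2}$ in modulus. There also $H^2\le y^2+2\log|w|$, so $|H/z|\le(1+2\log|w|)^{1/2}$. By dominated convergence, the integral tends to $-i\oint e^w\,dw/w=2\pi$. Hence

$$\alpha=\frac{2\pi\Delta}{\Sigma H}\,e^{-\kappa_1/\Delta}(\sin\pi u+o(1)).$$

Substituting $\Sigma\sim\sqrt{2\pi\Delta/\ell}$, $\ell=4/\sqrt{2\pi}$ and $H^2\sim2\log(1/\Delta)$ gives (9). ■

### E. Proof of Proposition 5

We use standard drift, coupling and Poisson-equation arguments; see [14] for related drift conditions.

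*Drift.* Let $W(x)=\cosh2x-1=2\sinh^2x$. Given $e_n=x$, the mean of $\cosh2e_{n+1}$ is

$$\cosh2x\cosh2\Delta-h(x)\sinh2x\sinh2\Delta.$$

Since $|h(x)|\ge c\tanh|x|$, for small Δ we have

$$E\{W(e_{n+1})\mid e_n\}\le(1-c\Delta)W(e_n)+C\Delta^2. \tag{27}$$

Thus $E\{W(e_n)\}\le(1-c\Delta)^{n-1}W(e_1)+C\Delta$. By Fatou's lemma, $\int W\,d\mu\le C\Delta$.

*Coupling.* Start two copies at $x\pm\Delta$ and drive them with the same noise. In one step they merge with probability $p(x)=F(x+\Delta)-F(x-\Delta)$. Otherwise they move in parallel. The mean of the hyperbolic cosine of their new midpoint, counted as zero after merging, is

$$(1-p(x))\cosh x\cosh\Delta-\tfrac12[h(x+\Delta)+h(x-\Delta)]\sinh x\sinh\Delta.$$

The subtracted term is nonnegative. Near the origin $p(x)\ge f_0\Delta$, and away from it the subtracted term is at least $c\Delta\cosh x$. So the expression is at most $(1-c\Delta)\cosh x$. If $T$ is the number of indices at which the copies differ, then

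$$\Pr\{T\ge n\}\le(1-c\Delta)^{n-1}\cosh x. \tag{28}$$

Write $E_x$ for expectation given $e_1=x$. Summing (28) over adjacent pairs gives, for $x,x'$ of equal parity,

$$|E_xe_n-E_{x'}e_n|\le(1-c\Delta)^{n-1}|\sinh x-\sinh x'|.$$

Let $\bar e(x)=\beta\pm\alpha$ be the mean of μ conditioned on the parity class of $x$. Averaging $x'$ over that conditioned law gives

$$|E_x\{e_n-\bar e(e_n)\}|\le(1-c\Delta)^{n-1}\big(|\sinh x|+C\sqrt\Delta\big). \tag{29}$$

Taking $x=-\theta$ proves (a).

*Variance.* Put $Z(x)=\sum_{n\ge1}E_x\{e_n-\bar e(e_n)\}$ and

$$D(x)=Z(x+\Delta)-Z(x-\Delta)=2\Delta E\{T\}.$$

By (28), $D(x)\le C\cosh x$.

We claim that $D(x)\to1/f_0$ as $(x,\Delta)\to0$. Fix $d,t>0$. By (27) and optional stopping, the upper copy leaves $[-d,d]$ within $t/\Delta$ steps with probability at most $(W(x+\Delta)+Ct\Delta)/W(d)$, which tends to zero. Inside this interval, the merging probability divided by 2Δ is arbitrarily close to $f_0$ when $d$ and Δ are small. Hence $\Pr\{\Delta T>t\}\to e^{-2f_0t}$. The claim follows from (28) and dominated convergence.

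The Markov property gives $Z(x)-E_xZ(e_2)=x-\bar e(x)$. Also $|\alpha|\le\Delta/2$. Therefore

$$\sum_{n=M+1}^N(e_n-\beta)=\frac12\sum_{n=M+1}^ND(e_n)\big(b_n+h(e_n)\big)+Z(e_{M+1})-Z(e_{N+1})+O(\Delta).$$

Under the conditions of (b), $E\{W(e_n)\}\le C\Delta$ for all $n>M$. By (29), the two boundary terms then have second moment $O(1/\Delta)=o(N)$.

The sum on the right is a martingale whose increments have variance $\frac14E\{D(e_n)^2(1-h(e_n)^2)\}$. This tends to $1/(4f_0^2)$ uniformly in $n>M$, by the claim, the bound $D^2\le C(1+W)$, and $E\{W(e_n)\}\to0$. This proves (12).

For (c), equation (10) gives

$$\beta=N^{-\kappa_2/\lambda}\big(v(\lambda^{-1}\log N)+o(1)\big),\qquad v(t)=-4\sin(2\pi\theta t)\operatorname{Im}\big\{z_0e^{z_0^2/4-it\operatorname{Im}S}\big\}.$$

If $\lambda<2\kappa_2$, then $N\beta^2\to0$, and (12) gives the limit $\pi/2$.

If $\theta\ne0$, then $v$ is a nonzero almost periodic function, because $\operatorname{Im}S\ne0$. The gaps of the sequence $\lambda^{-1}\log N$ tend to zero, so $v$ does not tend to zero along it. Hence $N\beta^2$ is unbounded for $\lambda>2\kappa_2$. ■
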